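# The Limits of Social Norm Design with Limited Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Information exchange systems use reputations to deter free-riding, but their users see only a few of those reputations. In the model of Xu and van der Schaar, each user forms a belief from $M$ observations. Under the mildest punishment, which they recommend, the best equilibrium leaves a fraction of order $t^M$ of the requests unserved, for an explicit $t$. We determine how far a better reputation update rule can reduce this loss. We keep their social strategy, binary public reputations and belief model, and assume that users optimize and that $t<1$. The update rule may keep $K$ internal states per user and react to the requester's reputation and to whether a good requester was served. With two states, or with any number of states if meetings with bad requesters are ignored, the order $t^M$ cannot be improved. Without these restrictions, for $K\ge3$, the least loss in a stable equilibrium is $\Theta\big((K-2)(M^{1/(K-2)}-1)z^M\big)$, uniformly in $K$, where $z<t$ solves a quadratic equation. Three states therefore give an exponential improvement, and unlimited states give $\Theta(z^M\log M)$. An exponential improvement remains if the social strategy must be optimal in every state for users who believe that everyone is good. We determine the optimal exponent under this requirement too, except for at most countably many benefit-to-cost ratios at each discount factor.**

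## I. Introduction

File-sharing networks, review sites and question-and-answer forums depend on users who help strangers at their own expense. Two users rarely meet twice, so the incentive to help must come from the community. A social norm supplies it by attaching a reputation to each user and asking the others to withhold service from those whose reputation is bad.

The theory of such norms goes back to [2][3]. Their design for online communities is studied in [4], where welfare is maximized over *sustainable* norms, those that users have no incentive to disobey. Nonstationary protocols that overcome reporting errors are constructed in [5], and norms with three reputations are classified in [6]. In these works users do not have to estimate the reputation distribution. Players who respond to a finite sample of the population are studied in [7][8], but there the game is given and no reputation scheme is designed.

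The closest work to ours is that of Xu and van der Schaar [1], who combine the two issues. Each user observes $M$ reputations and draws a belief about the fraction of good users. Some users are always too pessimistic to cooperate, so full efficiency is impossible. The design in [1] ranges over two-state rules with an adjustable forgiveness probability, and its analysis and simulations favor the mildest punishment. For a discount factor $\beta$ and a large benefit-to-cost ratio $\gamma$, Corollary 2 of [1] bounds the fraction of bad users below by $t^{M+1}$, where

$$t=\frac{1-\beta}{\beta(\gamma-1)}.$$

To our knowledge, no bound for general update rules is known in this model. It is thus unclear how much of the loss is due to limited observations and how much to the chosen rules.

We show that the rules account for an exponential factor. In a nearly cooperative system, the users who are hard to motivate are those who wrongly believe that bad users are common. A reward for *meeting a bad requester* is valuable to these users, yet it almost never has to be paid. No money is needed, because the reward can be a temporary release from serving. Placing rewards on events that an agent overestimates is a known idea in contracting with different priors [9][10]. Our multi-stage timer is likewise suggested by the extremal properties of the Erlang distribution [11][12]. The proofs do not use these results.

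Assume $\beta\gamma>1$, which is equivalent to $t<1$, and define

$$z=\frac{1-\sqrt{1-4(1-\beta)/\gamma}}{2\beta}.$$

For the social strategy and beliefs of [1], optimizing users, and the update rules of Section II, our contributions are as follows. The loss is the fraction of unserved requests in the best stable equilibrium.

- The mildest punishment is optimal up to a constant factor among all two-state rules, and among rules of any size that ignore meetings with bad requesters. Its loss is $\Theta(t^M)$.
- With $K\ge3$ states the optimal loss is $\Theta\big((K-2)(M^{1/(K-2)}-1)z^M\big)$, and $z<t$. The lower bound holds for every equilibrium of every rule, including rules tuned to $M$.
- For norms that are sustainable when everyone is believed to be good, the exponential rate lies strictly between those of $z^M$ and $t^M$. We identify its base as a root of an explicit polynomial, for all but countably many $\gamma$ at each $\beta$.

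Section II presents the model. Section III studies the user's problem and the equilibria. Section IV solves the design problems. Section V gives numerical examples and Section VI concludes.

## II. System Model

### A. Setup

There is a continuum of users of mass 1. In each period every user requests a service and is also the provider for a uniformly random requester. Serving costs the provider $c>0$ and gives the requester $b=\gamma c$. Payoffs are discounted by $\beta\in(0,1)$. We assume throughout that $\beta b>c$.

Unless stated otherwise, $C$ and $\kappa$ denote positive constants that depend only on $\beta,b,c$ and may change from line to line. The same uniformity applies to $\Theta(\cdot)$, to $o(\cdot)$ and to the phrase "for large $M$". In particular, none of them depends on the norm or on its number of states.

### B. Social norms with internal states

Public reputations are good (1) or bad (0). As in [1], the social strategy is to serve good requesters and refuse bad ones. We generalize only the update rule.

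A *norm* consists of a finite state set $S$, a reputation map $\ell:S\to\{0,1\}$, and three stochastic matrices $P_1,P_0,Q$ on $S$. A user knows its own state $s$, while others see only $\ell(s)$. The provider's state moves according to

- $P_1$ if it serves a good requester;
- $P_0$ if it refuses a good requester;
- $Q$ if the requester is bad.

As in [1], the action toward a bad requester does not affect the update, so bad requesters are never served. The norm may depend on $M$.

We call a norm *neutral* if $Q$ is the identity. The norms of [1] are neutral and have one good and one bad state. Refusing a good requester leads to the bad state. Serving one keeps a good user good, and restores a bad user with probability $\alpha$. The mildest punishment is $\alpha=1$.

### C. Belief heterogeneity

Let $\rho$ be the fraction of good users and let $\varepsilon=1-\rho$. In each period, independently of its state, a user samples $M$ reputations and draws a belief $x$ from the resulting beta posterior. By [1, (2)–(3)], the density of $x$ is

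$$f(x\mid\rho)=(M+1)\sum_{j=0}^M\binom Mj^2(\rho x)^{M-j}\big(\varepsilon(1-x)\big)^j .$$

**Proposition 1.** Let $M\ge2$ and $\varepsilon\le M^{-2}$. Then $f(x\mid\rho)\ge\frac12(M+1)x^M$. Moreover, if $0<u\le1$, the probability $F(\varepsilon)$ that $x$ lies in a given measurable subset of $[0,u]$ satisfies

$$F(\varepsilon)\le2e^{1/u}u^M,\qquad |F'(\varepsilon)|\le3M^2e^{1/u}u^M .$$

**Proof:** The term $j=0$ and the inequality $\rho^M\ge1-M\varepsilon\ge\frac12$ give the lower bound. Using $\binom Mj\le M^j$ and the binomial theorem,

$$f\le(M+1)(x+M\varepsilon)^M,\qquad |\partial_\varepsilon f|\le(M+1)\big[M(x+M\varepsilon)^M+M^2(x+M\varepsilon)^{M-1}\big].$$

Integration over $[0,u]$ gives $F\le(u+1/M)^{M+1}$ and $|F'|\le(M+1)^2(u+1/M)^M$. Finally, $(u+1/M)^M\le e^{1/u}u^M$. ■

## III. System Dynamics and Equilibrium

### A. User's decision problem

Following [1], a user with belief $x$ plans as if the good fraction will remain $x$, good users follow the social strategy, and bad users never serve. Its optimal value $V_x:S\to\mathbb R$, before it sees its requester, is the unique solution of

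$$V_x=xb\ell+xA_x+(1-x)\beta QV_x,\qquad A_x=\max\{\beta P_1V_x-c,\ \beta P_0V_x\}. \tag{1}$$

It serves a good requester exactly when the *margin*

$$m_x=\beta(P_1-P_0)V_x-c$$

is nonnegative in its state. A norm is *sustainable* if $m_1(s)\ge0$ for all $s$, and *strictly sustainable* if all these inequalities are strict. This is the requirement of [4], applied to a population believed to be entirely good.

*Remark.* For $\alpha=1$, equation (1) gives the same belief threshold $t$ as [1, Proposition 2]. For $\alpha<1$, that proposition gives good users a threshold below $t$, because it compares serving with one refusal followed by compliance. At beliefs below $t$, however, refusing forever is better than complying. We allow all deviations, as utility maximization requires.

Put $\bar V_x=xb/(1-\beta)$. Then $xb\ell\le V_x\le\bar V_x$ and $A_x\ge0$. The *shortfall* $W_x=\bar V_x-V_x\ge0$ satisfies

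$$W_x=xb(1-\ell)+x\min\{c+\beta P_1W_x,\ \beta P_0W_x\}+(1-x)\beta QW_x. \tag{2}$$

We will repeatedly use the concave quadratic

$$q(x)=\beta xb+\beta^2(1-x)\bar V_x-c=\frac{\beta bx(1-\beta x)}{1-\beta}-c .$$

Since $q(0)<0<q(1)=\beta b-c$, it has exactly one zero in $(0,1)$, namely $z$. Concavity gives $q'(z)>0$ and

$$q(x)\le q'(z)(x-z)\ \text{ on }[0,1],\qquad q(x)\ge(\beta b-c)(x-z)\ \text{ on }[z,1]. \tag{3}$$

Also $q(t)=c(\beta\gamma-1)/(\gamma-1)^2>0$, so $z<t$.

The second part of the next proposition explains why rewards are costly. If a state is almost ideal for a user with belief $z$, then nobody serves in it, whatever their belief.

**Proposition 2.** There is $w_*>0$, depending only on $\beta,b,c$, such that every norm has the following properties.

1. Each $m_x(s)$ is Lipschitz in $x$ with constant $2b/(1-\beta)^2$.
2. If $W_z(s)<w_*$, then $\ell(s)=1$, $\ P_0W_z(s)\le W_z(s)/(\beta z)$, and $m_x(s)<0$ for every $x\in[0,1]$.

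**Proof:** (1) The right side of (1) defines a $\beta$-contraction on functions with values in $[0,b/(1-\beta)]$. Replacing $x$ by $x'$ changes its output by at most $b|x-x'|/(1-\beta)$. Hence $\|V_x-V_{x'}\|_\infty\le b|x-x'|/(1-\beta)^2$, which gives the claim.

(2) Let $\lambda=\max\{1/z,1/(1-z)\}$. For every $i\ge0$ and $x\in[0,1]$,

$$W_x\le\lambda^iW_z+\frac{\beta^ib}{1-\beta}.$$

This is clear for $i=0$. The induction step follows by substituting the bound into (2) and using $x\le\lambda z$ and $1-x\le\lambda(1-z)$.

Fix $i$ with $\beta^ib/(1-\beta)\le c/2$, and set $w_*=zc/(2\lambda^i)$. Suppose $W_z(s)<w_*$. Since $w_*<zc<zb$, equation (2) at $z$ forces $\ell(s)=1$, and its minimum is attained by the second entry. Thus $\beta P_0W_z(s)\le W_z(s)/z$. For every $x$,

$$m_x(s)\le\beta P_0W_x(s)-c\le\lambda^iW_z(s)/z+c/2-c<0. \qquad ■$$

### B. Dynamics and equilibrium

Let $\mu$ be the distribution of states, and write $\mu h=\sum_s\mu(s)h(s)$. Then $\rho=\mu\ell$, and a user in state $s$ refuses a good requester with probability

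$$d(s)=\int_0^1\mathbf 1\{m_x(s)<0\}\,f(x\mid\rho)\,dx .$$

The distribution in the next period is

$$\Phi(\mu)=\sum_s\mu(s)\big[\rho(1-d(s))P_1(s,\cdot)+\rho\,d(s)P_0(s,\cdot)+\varepsilon Q(s,\cdot)\big]. \tag{4}$$

For a given norm and $M$, this is a polynomial map.

**Definition 1.** An *equilibrium* is a fixed point of $\Phi$. It is *stable* if it is locally asymptotically stable. Its *loss* is the fraction of unserved requests,

$$L=1-\rho(1-\mu d)=\varepsilon+\rho\,\mu d .$$

Welfare per period is $(b-c)(1-L)$, and $L\ge\max\{\varepsilon,\mu d\}$. In [1], $\rho$ is used as a proxy for welfare. For general rules we must use welfare itself, since a rule could simply declare everyone good.

All our lower bounds for many-state norms come from averaging a mistaken user's Bellman equation over the true distribution of states. Define

$$r_x=\max\{-m_x,0\},\qquad e_x=\mu r_x+\frac{bL}{1-\beta},\qquad \Lambda=\frac{2b}{(1-\beta)^2(1-t)}.$$

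**Proposition 3.** In every equilibrium and for every $x\in[0,1]$,

$$0\le\mu A_x\le\beta\,\mu V_x-c+e_x, \tag{5}$$

$$(1-\beta x)\,\mu A_x+\beta^2(1-x)\,\mu QW_x\le q(x)+e_x. \tag{6}$$

If also $M\ge2$, $L\le M^{-2}$ and $0<x\le t$, then

$$d(s)\ge\tfrac12\big[(x+r_x(s)/\Lambda)^{M+1}-x^{M+1}\big]\ge\frac{Mx^M}{2\Lambda}\,r_x(s), \tag{7}$$

$$L\ge\kappa Mx^Me_x. \tag{8}$$

**Proof:** In (4), all users except a mass $L$ move according to $P_1$. Stationarity therefore gives $|\mu P_1V_x-\mu V_x|\le bL/(1-\beta)$. Since $A_x=\beta P_1V_x-c+r_x$, we obtain (5). Averaging (1) gives

$$\mu V_x\le xb+x\,\mu A_x+(1-x)\beta(\bar V_x-\mu QW_x).$$

Substituting this into (5) gives (6).

Next, $r_x\le b/(1-\beta)$, so $x+r_x(s)/\Lambda\le1$ for $x\le t$. By Proposition 2(1), a user in state $s$ refuses at every belief in $[x,x+r_x(s)/\Lambda)$. Integrating the lower bound of Proposition 1 over this interval gives (7). Finally, average (7), and use $\mu d\le L$ and $Mx^M\le Mt^M\le C$, to obtain (8). ■

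### C. Norms with rest periods

The *rest norm* with parameters $n\ge0$ and $\eta\in(0,1]$ has states $G,B,H_1,\dots,H_n$. Only $B$ is bad. Write $H_0=G$. The transitions are as follows.

- In $G$ and $B$, serving a good requester leads to $G$ and refusing one leads to $B$.
- Meeting a bad requester takes $G$ to $H_n$ and leaves $B$ unchanged.
- From $H_j$ with $j\ge1$, the user moves to $H_{j-1}$ with probability $\eta$ and otherwise stays, regardless of the requester and the action.

For $n=0$ this is the mildest punishment of [1].

**Proposition 4.** For large $M$, the following hold.

1. For $n=0$ there is a stable equilibrium with $L\le Ct^M$.
2. For $1\le n\le M$ and $\eta=(1-\beta)M^{-1/n}$, there is a stable equilibrium with $\varepsilon\le Cz^M$ and $L\le CnM^{1/n}z^M$.

**Proof:** The states $G$ and $B$ have the same margin. Suppose it is negative at belief $x$. Then (1) gives $V_x(B)=\beta V_x(B)$, so $V_x(B)=0$ and the margin equals $\beta V_x(G)-c$.

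For $n=0$, always complying yields $V_x(G)\ge x(b-c)/(1-\beta)$. Hence $x<t$, and we put $u=t$.

For $n\ge1$, the time $N$ to reach $G$ from $H_n$ is a sum of $n$ independent geometric variables, so

$$\mathbb E\beta^N=\Big(\frac{\beta\eta}{1-\beta+\beta\eta}\Big)^n\le\frac1M .$$

Therefore $V_x(H_n)\ge(1-1/M)\bar V_x$, and $V_x(G)\ge xb+(1-x)\beta(1-1/M)\bar V_x$. The margin is thus at least $q(x)-C/M$. By (3), $x<z+C/M$, and we put $u=z+C/M$. For large $M$ we have $u\le t$ and $u^M\le Cz^M$.

In both cases users in $G$ and $B$ refuse only at beliefs below $u$. By Proposition 1, when $\varepsilon\le M^{-2}$ their refusal probability satisfies $d(\varepsilon)\le\delta:=Cu^M$ and $|d'(\varepsilon)|\le CM^2u^M$.

Write $h_j=\mu(H_j)$ and $h=\sum_{j=1}^nh_j$. The dynamics are

$$\begin{aligned}
\varepsilon^+&=\varepsilon^2+(1-\varepsilon)(1-h)\,d(\varepsilon),\\
h_n^+&=(1-\eta)h_n+\varepsilon(1-\varepsilon-h),\\
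h_j^+&=(1-\eta)h_j+\eta h_{j+1}\qquad(1\le j<n).
\end{aligned}$$

For $n=0$ only the first equation is present. For large $M$, the box $0\le\varepsilon\le2\delta$, $0\le h_j\le2\delta/\eta$ lies in the simplex, satisfies $\varepsilon\le M^{-2}$, and is mapped into itself.

Give the coordinate $\varepsilon$ weight 1 and the coordinate $h_j$ weight $\omega_j=(n-j+2)/\eta$. The total weight is bounded by a polynomial in $M$, while $\delta$ is exponentially small. On the box, the weighted absolute row sums of the Jacobian are therefore at most

$$o(1)\ \text{ for }\varepsilon,\qquad \omega_n-1+o(1)\ \text{ for }h_n,\qquad \omega_j-1\ \text{ for }h_j,\ j<n.$$

So the Jacobian has norm below 1 in the weighted maximum norm. The box contains a fixed point, and this point is stable. Its loss is at most $\varepsilon+d+h\le(3+2n/\eta)\delta$. ■

## IV. Optimal Norm Design

As in [1], the designer chooses a norm together with a stable equilibrium. Let $L_K(M)$ be the infimum of the loss over norms with at most $K$ states. Let $L_\infty(M)$, $L_{\rm neu}(M)$ and $L_{\rm sus}(M)$ be the infima over all norms, all neutral norms and all sustainable norms, with any finite number of states. Every lower bound below holds for all equilibria, stable or not.

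### A. Two-state norms and neutral norms

We first show that neither more states nor a reaction to bad requesters helps on its own.

**Proposition 5.** $L_2(M)=\Theta(t^M)$ and $L_{\rm neu}(M)=\Theta(t^M)$.

**Proof:** Proposition 4(1) gives both upper bounds. For the lower bounds we may assume $L\le M^{-2}$.

(1) Consider a norm with at most two states. If all states are bad, no request is served. If all are good, $V_x$ is constant and again no request is served. So there is a good state $G$ and a bad state $B$.

Suppose a user in $G$ serves at belief $x$. Then $\beta|V_x(G)-V_x(B)|\ge c$. If $V_x(B)\ge V_x(G)$, equation (1) gives $V_x(B)\le\beta V_x(B)$, so both values vanish, a contradiction. Hence $V_x(G)>V_x(B)$. It follows that $\beta V_x(G)\ge c$ and $V_x(G)\le x(b-c)+\beta V_x(G)$, which together imply $x\ge t$. Proposition 1 now gives $L\ge\rho\,d(G)\ge t^{M+1}/4$.

(2) If $Q$ is the identity, averaging (1) and applying (5) gives $(1-\beta)\mu V_x\le x(b-c)+e_x$. Applying (5) again,

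$$c\le\beta\,\mu V_x+e_x\le\frac{cx}{t}+\frac{e_x}{1-\beta}.$$

At $x=t-1/M$ we get $e_x\ge\kappa/M$. Then (8) gives $L\ge\kappa t^M$. ■

### B. General norms

For $n\ge1$ and $u\ge1$, put

$$g_n(u)=n(u^{1/n}-1).$$

As $n$ grows, $g_n(u)$ decreases from $u-1$ to $\ln u$. Differentiation shows that $(1+g_n(u))/u$ is nonincreasing in $u\ge1$. The following is our main result.

**Proposition 6.** There are positive $\kappa,C,M_0$, depending only on $\beta,b,c$, such that for all $M\ge M_0$ and all $K\ge3$,

$$\kappa\,g_{K-2}(M)\,z^M\le L_K(M)\le C\,g_{K-2}(M)\,z^M .$$

**Proof:** For the upper bound, apply Proposition 4(2) with $n=\min\{K-2,\lfloor\ln M\rfloor\}$. If $K-2\le\ln M$, then $nM^{1/n}\le2g_{K-2}(M)$. Otherwise $nM^{1/n}\le e^2\ln M\le e^2g_{K-2}(M)$.

For the lower bound, put $n=K-2$ and take any equilibrium of a norm with at most $K$ states. Since $g_n(M)\le M$, we may assume $L\le Mz^M$. This is at most $M^{-2}$ for large $M$. Write $R=\varepsilon/z^M$.

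(1) *Bad users must exist, and meeting one must bring an almost ideal reward.* We claim that

$$R\ge\kappa,\qquad \mu QW_z\le C_0R/M \tag{9}$$

for a constant $C_0$.

Let $x\in\{z-1/M,\,z\}$, so that $x^M\ge\kappa z^M$ and $q(x)\le0$. Define $S'=\{s:A_x(s)>\beta xb/2\}$. By (6) and Markov's inequality, $\mu(S')\le C_1e_x$ for a constant $C_1$.

We have $A_x\ge\beta P_0V_x\ge\beta xb\,P_0\ell$. So outside $S'$, a refusal leads to a bad state with probability at least $1/2$. Stationarity and (7) give

$$\varepsilon\ge\frac\rho2\sum_{s\notin S'}\mu(s)d(s)\ge\kappa Mz^M\sum_{s\notin S'}\mu(s)r_x(s). \tag{10}$$

Put $\delta=1/(2C_1)$. By (7), a state with $r_x(s)>\delta$ has

$$d(s)\ge\tfrac12x^{M+1}\big[(1+\delta/\Lambda)^{M+1}-1\big].$$

Since $\mu d\le Mz^M$, such states have total mass at most $CM(1+\delta/\Lambda)^{-M}=o(1/M)$. As $r_x$ is bounded,

$$\sum_{s\in S'}\mu(s)r_x(s)\le\delta\mu(S')+o(1/M)\le e_x/2+o(1/M).$$

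Combining this with (10) and $L=o(1/M)$ gives

$$e_x\le CR/M+o(1/M). \tag{11}$$

At $x=z-1/M$, (6) and (3) give $e_x\ge q'(z)/M$. Thus $R\ge\kappa$ for large $M$, and the last term of (11) can be absorbed into the first. At $x=z$, (6) and (11) then give the second half of (9).

(2) *At most $n$ states can deliver this reward.* Let $H=\{s:W_z(s)<w_*\}$. By Proposition 2, the states in $H$ are good and have $d(s)=1$. Hence $\mu(H)\le L$. There is a bad state, because $\varepsilon>0$. There is a good state outside $H$, because $\varepsilon+\mu(H)\le2L<1$. Therefore $|H|\le n$.

Put

$$w_0=\frac{2C_0R}{M},\qquad Y=\frac{w_*}{w_0}.$$

Since $R\ge\kappa$, we may enlarge $C_0$ so that $Y\le M$. If $Y\le1$, then $L\ge Rz^M\ge\kappa Mz^M$ and we are done. So assume $Y>1$.

By (9) and Markov's inequality, the distribution $\mu Q$ gives probability at least $1/2$ to $\{W_z\le w_0\}$. In particular, some state of $H$ lies in this set. List the distinct values of $W_z$ in $(w_0,w_*)$ as $w_1<\dots<w_{k-1}$, and put $w_k=w_*$. Then $1\le k\le n$.

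(3) *Users leave these states slowly.* Let $\psi$ be the continuous function on $[0,\infty)$ that vanishes on $[w_*,\infty)$, has slope $-1/w_i$ on $[w_i,w_{i+1}]$ for $0\le i<k$, and has slope $-1/w_0$ on $[0,w_0]$. It is convex and nonincreasing. At every value $w$ taken by $W_z$, its right derivative satisfies $w|\psi'_+(w)|\le1$. By the arithmetic–geometric mean inequality,

$$\Psi:=\psi(w_0)=\sum_{i=0}^{k-1}\Big(\frac{w_{i+1}}{w_i}-1\Big)\ge g_k(Y)\ge g_n(Y).$$

Let $\chi(s)=\psi(W_z(s))$. Then $0\le\chi\le(\Psi+1)\mathbf 1_H$ and $\mu Q\chi\ge\Psi/2$. For $s\in H$, Jensen's inequality, Proposition 2(2) and the supporting line of $\psi$ at $W_z(s)$ give

$$P_0\chi(s)\ge\psi\big(P_0W_z(s)\big)\ge\psi\Big(\frac{W_z(s)}{\beta z}\Big)\ge\chi(s)-\frac1{\beta z}.$$

Users in $H$ always refuse. Applying stationarity to $\chi$ and discarding nonnegative terms,

$$\mu\chi\ge\rho\sum_{s\in H}\mu(s)P_0\chi(s)+\varepsilon\,\mu Q\chi\ge\rho\,\mu\chi-\frac{L}{\beta z}+\frac{\varepsilon\Psi}2 .$$

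Since $\mu\chi\le(\Psi+1)L$, this yields

$$\frac{\varepsilon\Psi}{2}\le\varepsilon(\Psi+1)L+\frac{L}{\beta z}.$$

As $L\le1/4$, we conclude that $L\ge\kappa\varepsilon\Psi$. Combining this with $L\ge\varepsilon$ and $1<Y\le M$,

$$L\ge\kappa Rz^M\big(1+g_n(Y)\big)\ge\kappa z^M\,\frac{RY}{M}\,\big(1+g_n(M)\big).$$

The factor $RY/M=w_*/(2C_0)$ is a constant, which completes the proof. ■

The constants do not depend on $K$, so we may let $K\to\infty$.

**Corollary 1.** For each fixed $K\ge3$, $L_K(M)$ has order $M^{1/(K-2)}z^M$, with constants that may depend on $K$. Moreover, $L_\infty(M)=\Theta(z^M\ln M)$.

Thus the optimal losses for $K=2,3,4,\dots$ have orders $t^M,\ Mz^M,\ \sqrt M z^M,\dots$ Each further state helps, but only the third changes the exponent. The gain also appears in the metric of [1]: by Proposition 4, three states already achieve $1-\rho\le Cz^M$.

### C. Sustainable norms

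Resting users keep a good reputation without serving. Their mass is exponentially small, but a designer may still want the social strategy to be optimal in every state. We now determine what this requirement costs.

For $a\in(0,\beta]$, choose the integer $T_a\ge1$ with $\beta^{T_a+1}<a\le\beta^{T_a}$. Let $\tau_a$ be the random variable on $\{T_a,T_a+1\}$ with $\mathbb E\beta^{\tau_a}=a$. Its law is continuous in $a$, and increases stochastically as $a$ decreases. Write $\tau=\tau_{c/b}$ and $T=T_{c/b}=\lfloor\ln\gamma/\ln(1/\beta)\rfloor$. Define the polynomial

$$p(x)=q(x)-\beta^2(1-x)\bar V_x\,\mathbb E(\beta x)^\tau, \tag{12}$$

and put

$$y=\sup\{x\in[0,1]:p(x)<0\},\qquad \bar y=\max\{x\in[0,1]:p(x)=0\}.$$

These are well defined because $p(0)<0<p(1)$. They coincide whenever $p$ changes sign at $\bar y$.

Sustainability limits the reward that any state can offer to a pessimist.

**Proposition 7.** In a sustainable norm, $W_x(s)\ge\bar V_x\,\mathbb E(\beta x)^\tau$ for all states $s$ and all $x\in(0,1)$.

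**Proof:** Sustainability gives $V_1=b\ell-c+\beta P_1V_1$, so $V_1\le v_*:=(b-c)/(1-\beta)$.

Let $U=\max_sV_x(s)$. Start from a maximizing state and use the actions that are optimal at belief $x$. Let $\pi_j$ be the expectation of $b\ell-c\,\mathbf 1\{\text{serve}\}$ in period $j$, conditional on good requesters in periods $0,\dots,j$. Splitting at the first bad requester gives

$$U\le\sum_{j\ge0}(\beta x)^j\big[x\pi_j+(1-x)\beta U\big],\quad\text{that is,}\quad \frac{1-\beta}{1-\beta x}\,U\le x\sum_{j\ge0}(\beta x)^j\pi_j. \tag{13}$$

Let $\Pi_k=\sum_{j<k}\beta^j\pi_j$. A user with belief 1 can copy these actions for $k$ periods and refuse afterwards, so $\Pi_k\le v_*$. Also $\pi_j\le b$. Hence

$$\Pi_k\le\frac{\min\{b(1-\beta^k),\,b-c\}}{1-\beta}=\sum_{j<k}\beta^jb\Pr(\tau>j).$$

Summation by parts gives

$$\sum_{j\ge0}(\beta x)^j\pi_j=(1-x)\sum_{k\ge1}x^{k-1}\Pi_k\le b\sum_{j\ge0}(\beta x)^j\Pr(\tau>j)=b\,\frac{1-\mathbb E(\beta x)^\tau}{1-\beta x}.$$

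By (13), $U\le\bar V_x\big(1-\mathbb E(\beta x)^\tau\big)$. ■

**Proposition 8.** We have $z<y\le\bar y<t$ and

$$y\le\liminf_{M\to\infty}L_{\rm sus}(M)^{1/M}\le\limsup_{M\to\infty}L_{\rm sus}(M)^{1/M}\le\bar y .$$

For each $\beta$, $y=\bar y$ for all but countably many $\gamma>1/\beta$. For every $u\in(\bar y,1)$, there is a strictly sustainable norm, independent of $M$ and with at most $T+4$ states, that has a stable equilibrium with loss $O(u^M)$ for large $M$. In this last statement the constants may depend on $u$.

**Proof:** (1) *Location of the roots.* Since $p(z)<q(z)=0$, we have $y>z$. For $t\le x<1$ we have $\mathbb E(\beta x)^\tau<c/b$ and $\beta x(b-c)\ge(1-\beta)c$. Thus

$$p(x)+c>\beta xb+\beta(1-x)\frac{\beta x(b-c)}{1-\beta}\ge\beta x(b-c)+\beta c\ge c .$$

Together with $p(1)>0$, this gives $\bar y<t$. Continuity gives $p(y)=0$, so $y\le\bar y$.

Now fix $\beta$ and $b$. Lowering $c$ strictly increases $p$ at every point of $[0,1]$. Hence $\gamma_2>\gamma_1$ implies $\bar y(\gamma_2)<y(\gamma_1)$. The intervals $[y,\bar y]$ for different $\gamma$ are therefore disjoint, and only countably many have positive length.

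(2) *Lower bound.* Take $x>0$ with $p(x)<0$, so that $x<t$. Proposition 7 and (6) give $e_x\ge-p(x)$. By (8),

$$L\ge\min\{M^{-2},\ \kappa|p(x)|Mx^M\}.$$

Take $M$-th roots, let $M\to\infty$, and then let $x$ approach $y$.

(3) *Construction.* Fix $u\in(\bar y,1)$ and $0<\delta<(\beta b-c)/(1-\beta)$. Put $a=(c+(1-\beta)\delta)/b$, which lies in $(c/b,\beta)$, and

$$v_j=\delta+\frac{b(1-\beta^j)}{1-\beta}\qquad(j\ge0).$$

Then $\mathbb Ev_{\tau_a}=v_*$, and $v_j\le v_*$ for $j\le T_a$.

The states are $G,B,D_*,D_0,\dots,D_{T_a}$, of which only $B$ and $D_0$ are bad. There are at most $T+4$ of them. The next state is given by the following table.

| State | Serves a good requester | Refuses a good requester | Meets a bad requester |
|---|---|---|---|
| $G$ | $G$ | $B$ | $D_*$ |
| $B$ | $G$ | $B$ | $B$ |
| $D_*$ | $G$ | $D_{\tau_a-1}$ (drawn afresh) | $D_*$ |
| $D_j$ | $G$ with probability $\alpha_j$, otherwise $D_0$ | $D_{\max\{j-1,0\}}$ | $D_*$ |

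Here $\alpha_j$ solves

$$b\ell(D_j)-c+\beta\big(\alpha_jv_*+(1-\alpha_j)\delta\big)=v_j .$$

The left side is below $v_j$ at $\alpha_j=0$ and at least $v_j$ at $\alpha_j=1$. So $\alpha_j\in(0,1]$.

At belief 1, always serving has value $v_*$ in $G$ and $D_*$, value $v_*-b$ in $B$, and value $v_j$ in $D_j$. A single refusal loses $\beta b-c$ in $G$ and $B$. In every other state it loses $(1-\beta)\delta$, because $b+\beta v_{j-1}=v_j-(1-\beta)\delta$ for $j\ge1$ and $v_0=\delta$. These values therefore solve (1), and the norm is strictly sustainable. By Proposition 2(1), there is $u_1\in(0,1)$ such that users in every state serve at all beliefs $x\ge u_1$.

At belief $x$, the value of always refusing from $D_*$ satisfies (13) with equality and with $\pi_j=b\Pr(\tau_a>j)$. Hence

$$V_x(D_*)\ge\bar V_x\big(1-\mathbb E(\beta x)^{\tau_a}\big).$$

If the common margin of $G$ and $B$ is negative, then $V_x(B)=0$ as before, and the margin is

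$$\beta V_x(G)-c\ge\beta xb+\beta^2(1-x)V_x(D_*)-c\ge p_\delta(x),$$

where $p_\delta$ is (12) with $\tau_a$ in place of $\tau$. As $\delta\to0$, $p_\delta\to p$ uniformly on $[0,1]$, and $p>0$ on $[u,1]$. Fix $\delta$ so that $p_\delta>0$ on $[u,1]$. Users in $G$ and $B$ then refuse only at beliefs below $u$.

(4) *Stability.* Use as coordinates the vector $\nu$ of masses of the states other than $G$. Let $\Phi_0$ be the map (4) with all refusal probabilities set to zero. It does not depend on $M$, and it fixes $\nu=0$. Its linearization $J$ at 0 is

$$\nu^+(D_0)=\sum_{j=0}^{T_a}(1-\alpha_j)\nu(D_j),\qquad \nu^+(D_*)=\nu(B)+\nu(D_0),$$

with all other coordinates zero. The eigenvalues of $J$ are $0$ and $1-\alpha_0$. Choose a vector norm in which $\theta:=\|J\|<1$.

Consider the convex set $X=\{\nu\ge0:\|\nu\|\le M^{-3}\}$. For large $M$ it lies in the simplex and satisfies $\varepsilon\le M^{-2}$. By Proposition 1, the Jacobians of $\Phi$ and $\Phi_0$ differ on $X$ by $O(M^2u_1^M)$. The Jacobian of $\Phi$ therefore has norm at most $(1+\theta)/2$ on $X$ for large $M$. Also $\|\Phi(0)\|=O(u^M)$, since at $\nu=0$ all users are in $G$.

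Thus $\Phi$ is a contraction of $X$ into itself. Its fixed point is stable and has $\|\nu\|=O(u^M)$. The loss is at most $\varepsilon+d(G)+\sum_s\nu(s)=O(u^M)$. Letting $u\downarrow\bar y$ gives the upper bound. ■

## V. Numerical Examples

The following table evaluates the three bases from their defining equations. In each row $y=\bar y$. The last column compares the number of observations needed by the best sustainable norms with the number needed by the mildest punishment, in the limit of a small target loss.

| $\beta$ | $\gamma$ | $t$ (two-state or neutral) | $y$ (sustainable) | $z$ (all norms) | $\ln t/\ln y$ |
|---|---|---|---|---|---|
| 0.5 | 4 | 0.333 | 0.296 | 0.293 | 0.90 |
| 0.8 | 1.5 | 0.500 | 0.208 | 0.198 | 0.44 |
| 0.9 | 1.25 | 0.444 | 0.098 | 0.097 | 0.35 |

The gain is modest when service is cheap, since a release from serving is then worth little. It is large when users are patient and service is costly. In the last row, sustainable norms with six states need asymptotically about 35% as many observations.

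Without sustainability, the saving is unbounded across environments. For fixed $\beta>1/2$, as $\gamma\downarrow1/\beta$ we have $t\to1$, while $z\to(1-\beta)/\beta<1$.

## VI. Conclusions

We determined, up to constant factors, the least loss that a $K$-state update rule can achieve under the social strategy and beliefs of [1], for optimizing users and $\beta\gamma>1$. The mildest punishment has the optimal order among two-state rules and among rules that ignore bad requesters. A third state that rewards meetings with bad requesters lowers the base of the loss from $t$ to $z$, and no number of states brings the loss below order $z^M\log M$. Sustainable norms retain part of this exponential gain.

The results concern the best locally stable equilibrium, and do not assert convergence to it from every initial distribution. They do not cover other social strategies or rules that read the population's reputation distribution directly. The leading constants remain open, as does the sustainable exponent at any parameters with $y<\bar y$.
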